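\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ho}{\mathcal{H}}

\begin{document}

\title{\LARGE \bf A Short Proof of Resilient Leader-Follower Consensus in Strongly Robust Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The W-MSR algorithm lets agents average their neighbors' values without knowing which neighbors misbehave. Usevitch and Panagou showed that it drives every normal agent to an eventually constant reference value, provided that the fixed communication graph is strongly $(2F+1)$-robust with respect to the leaders and that each normal agent has at most $F$ misbehaving in-neighbors. Their proof and its later refinements follow a shrinking family of sets through a sequence of thresholds. This paper proves the full theorem by applying robustness once, to the set of agents whose states have the largest limit superior. The proof is self-contained and only requires the reference to converge.
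\end{abstract}

\section{Introduction}

Resilient consensus algorithms aim at agreement in a network where some agents send false information. In the W-MSR algorithm \cite{LeBlanc2013}, each agent drops a few extreme values and averages the others. When the network has leaders, the agents must moreover agree on a prescribed reference value. Usevitch and Panagou \cite[Theorem 1]{UP2018} proved that they do so if the reference is eventually constant, the adversaries form an $F$-local set, and the graph is strongly $(2F+1)$-robust with respect to the leaders. Some of the leaders may themselves misbehave. The graph condition originates in \cite{Zhang2012,Mitra2018}.

The proof in \cite{UP2018} adapts the method of \cite{LeBlanc2013}. It waits until the largest and smallest states are within a tolerance $\epsilon$ of their limits and defines thresholds $\epsilon_0>\epsilon_1>\cdots$ by a recursion. An induction shows that the set of agents beyond the current thresholds loses a member at each step. The recursion is then solved to check that the last threshold is positive. The closest later results concern time-varying graphs \cite{UP2020}, multi-hop relays \cite{Yuan2024}, and convergence of a subset of the followers \cite{Lee2025}. Their proofs use geometric thresholds and obtain a contraction of the range of the states. Even when restricted to a fixed graph and one-hop communication, they keep the thresholds, the shrinking sets, and the induction that empties those sets. For a different tracking controller, \cite{Yuan2025} applies robustness to the agents that are extremal at the current time, and then also proceeds by induction, over the sorted errors.

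The contribution of this paper is a proof that needs none of these devices. At a given time, robustness pulls down only one of the highest agents, which is why the arguments above must be iterated. The limit superior of a state, however, is unchanged by a time step. Pulling down a single agent whose limit superior is maximal is therefore already a contradiction. The same argument covers any convergent reference. It also gives the trusted-leader result \cite[Theorem 2]{UP2018}.

The ingredients are not new. The one-step estimate in Lemma~\ref{lem:step} is the usual one for W-MSR \cite{LeBlanc2013,UP2018}, and we prove it in full. Examining the set where a maximum is attained is the classical proof of the discrete maximum principle \cite{Doyle1984}. Passing to upper limits in a monotone scheme and then using a comparison principle is the method of Barles and Souganidis \cite{Barles1991}. One-sided averaging inequalities are developed as a tool for consensus in \cite{Proskurnikov2019}. What we add is the observation that strong robustness yields a maximum principle for the upper limits of W-MSR states. We have not seen this argument used for W-MSR before. No result from the cited works is assumed in the proofs.

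Section II states the model and the one-step estimate. Section III proves the tracking theorems, and Section IV concludes.

\section{Notation and Problem Formulation}

Let $\D=(\V,\E)$ be a fixed finite digraph. Agent $i\in\V$ receives values from its set of in-neighbors $\V_i=\{j:(j,i)\in\E\}$, and has a state $x_i[t]\in\R$ at each time $t=0,1,2,\ldots$. An integer $F\ge0$ is fixed throughout.

\begin{define}[\cite{LeBlanc2013,Mitra2018}]
A nonempty set $S\subseteq\V$ is \emph{$r$-reachable} if $|\V_i\setminus S|\ge r$ for some $i\in S$. The digraph is \emph{strongly $r$-robust with respect to} $\Le\subseteq\V$ if every nonempty $S\subseteq\V\setminus\Le$ is $r$-reachable.
\end{define}

We use two elementary facts about bounded real sequences: $\limsup$ is subadditive, and it commutes with a maximum over finitely many sequences.

\subsection{Problem Definition}

The model is that of \cite{UP2018}. There is a set $\Le$ of designated \emph{leaders} and a set $\A$ of \emph{misbehaving} agents, and these sets may intersect. A misbehaving agent may send arbitrary values, which may be unbounded and may differ between recipients. The agents in $\Ho=\V\setminus\A$ are called \emph{honest}, and they send their true states. Honest leaders follow a reference signal $x_r$:
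\[
x_l[t+1]=x_r[t+1],\qquad l\in\Le\cap\Ho,\ t\ge0 .
\]
The other honest agents form the set $\N=\Ho\setminus\Le$ of \emph{normal} agents. The set $\A$ is \emph{$F$-local} if $|\V_i\cap\A|\le F$ for all $i\in\N$.

At time $t$, each $i\in\N$ applies the W-MSR algorithm with parameter $F$:
\begin{enumerate}
\item Of the received values strictly above $x_i[t]$, it discards the $F$ largest, or all of them if there are fewer than $F$.
\item Of the received values strictly below $x_i[t]$, it discards the $F$ smallest, or all of them if there are fewer than $F$.
\item It sets $x_i[t+1]$ to a convex combination of the retained values, which include $x_i[t]$. Each retained value has weight at least $\alpha$, where $\alpha\in(0,1)$ is a constant.
\end{enumerate}
Ties may be broken in any way, and the weights may depend on time and on the states. These rules are \emph{symmetric}: negating all states, all messages and the reference turns an execution into another execution.

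The goal is to show that $|x_i[t]-x_r[t]|\to0$ for all $i\in\N$. We may assume $\N\neq\emptyset$, and we write
\[
M[t]=\max_{j\in\Ho}x_j[t].
\]

\begin{lemma}\label{lem:step}
Let $\A$ be $F$-local, $i\in\N$ and $t\ge0$. Then $x_i[t+1]\le M[t]$. Moreover, if $K$ is a set of at least $F+1$ honest in-neighbors of $i$, then
\begin{equation}\label{eq:step}
x_i[t+1]\le\alpha\max_{j\in K}x_j[t]+(1-\alpha)M[t].
\end{equation}
\end{lemma}

\begin{proof}
Received values above $M[t]$ come from $\A$, so there are at most $F$ of them. They exceed $x_i[t]$ and all other received values, so they are discarded. Thus every retained value is at most $M[t]$, which gives the first claim.

Let $b=\max_{j\in K}x_j[t]\le M[t]$. Some retained value is at most $b$. Indeed, if $x_i[t]\le b$, we can take $x_i[t]$ itself. Otherwise $K$ supplies at least $F+1$ values strictly below $x_i[t]$, and at most $F$ of these are discarded. This retained value has weight at least $\alpha$, so $x_i[t+1]\le M[t]-\alpha(M[t]-b)$, which is \eqref{eq:step}.
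\end{proof}

\section{Consensus to a Reference Value by a Maximum Principle}

\subsection{Tracking Without Trusted Agents}

Theorem 1 of \cite{UP2018} is the case of the following statement in which $x_r[t]=C_L$ for all large $t$.

\begin{theorem}\label{thm:main}
Let $\D$ be strongly $(2F+1)$-robust with respect to $\Le$, let $\A$ be $F$-local, and let the normal agents apply W-MSR with parameter $F$. If $x_r[t]\to C_L\in\R$, then $|x_i[t]-x_r[t]|\to0$ for every $i\in\N$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, $M[t+1]\le\max(M[t],x_r[t+1])$. Since $x_r$ is bounded, the honest states are bounded above, and by symmetry they are bounded below. For $j\in\Ho$ put
\[
u_j=\limsup_{t\to\infty}x_j[t],\qquad
U=\max_{j\in\Ho}u_j=\limsup_{t\to\infty}M[t].
\]

Suppose that $U>C_L$. Every honest leader $l$ has $u_l=C_L$, so the nonempty set
\[
S=\{j\in\Ho:u_j=U\}
\]
is contained in $\N$. By strong robustness, some $i\in S$ has at least $2F+1$ in-neighbors outside $S$. At most $F$ of them misbehave, so $K=(\V_i\cap\Ho)\setminus S$ has at least $F+1$ elements. Each $j\in K$ has $u_j<U$. Taking the limit superior in \eqref{eq:step} gives
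\[
U=u_i\le\alpha\max_{j\in K}u_j+(1-\alpha)U<U,
\]
a contradiction.

Hence $\limsup_t x_j[t]\le C_L$ for every $j\in\Ho$. By symmetry $\liminf_t x_j[t]\ge C_L$, so $x_j[t]$ has the same limit as $x_r[t]$.
\end{proof}

\subsection{Tracking With Trusted Agents}

When no leader can misbehave, a weaker graph condition from \cite{UP2018} suffices.

\begin{define}
The digraph is \emph{trusted leader-follower (TLF) robust} with parameter $F$, with respect to $\Le$, if every nonempty $S\subseteq\V\setminus\Le$ is $(2F+1)$-reachable or contains an agent with at least $F+1$ in-neighbors in $\Le$.
\end{define}

\begin{theorem}
Let $\D$ be TLF robust with parameter $F$ with respect to $\Le$, let $\A$ be $F$-local and disjoint from $\Le$, and let the normal agents apply W-MSR with parameter $F$. If $x_r[t]\to C_L\in\R$, then $|x_i[t]-x_r[t]|\to0$ for every $i\in\N$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses robustness only to find, in a nonempty $S\subseteq\N$, an agent with at least $F+1$ in-neighbors in $\Ho\setminus S$. If $S$ is $(2F+1)$-reachable, such an agent exists as before. Otherwise some $i\in S$ has at least $F+1$ in-neighbors in $\Le$, and $\Le\subseteq\Ho\setminus S$. The rest of the proof is unchanged.
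\end{proof}

\section{Conclusion}

On a fixed graph, both tracking theorems of \cite{UP2018} follow from one inequality for a single W-MSR step and a maximum principle for the upper limits of the states. Like those theorems, the argument asserts convergence without a rate. For an exponential rate under a constant reference, and for time-varying graphs, we refer to the longer arguments in \cite{UP2020,Yuan2024}.

\end{document}
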